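# Exact increment criteria for strong convergence of the reflected gradient method for Lipschitz and analytic monotone equations in real Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a solvable monotone Lipschitz equation in a Hilbert space, the reflected gradient method with small steps converges weakly. It is known to converge strongly when its increments decay geometrically. We determine which bounds $\|x_{n+1}-x_n\|=O(\varepsilon_n)$ force strong convergence, among rates with $n\varepsilon_n$ eventually nonincreasing and $\varepsilon_{n+1}/\varepsilon_n\to1$. For the whole class of mappings, the exact condition is $\sum\varepsilon_n<\infty$. For real analytic mappings, it is $\sum(\varepsilon_nn^2\log^2n)^{-1}=\infty$. In particular, the non-summable rate $\log\log n/(n\log n)$ suffices. The sufficiency proof needs analyticity only at the weak limit, and it uses no compactness, symmetry or error bound. It also covers variational inequalities with an interior solution. For necessity, we construct a real analytic convex function on $\ell^2$, with $L$-Lipschitz gradient and a unique minimizer, on which the reflected gradient, gradient and proximal point methods with a prescribed constant step $\lambda\le1/(2L)$ fail to converge strongly.

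**Keywords:** Hilbert Space, Monotone Mappings, Analytic Mappings, Reflected Gradient Method, Strong Convergence, Tauberian Theorem.

**2020 Mathematics Subject Classification:** 47H05, 47J25, 40E05, 90C25

## Introduction

Throughout, $H$ is a real Hilbert space. We say that $A:H\to H$ is *monotone* when $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$, and *$L$-Lipschitz* when $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y$. It is *analytic at* $z$ when it agrees near $z$ with a bounded holomorphic mapping defined on a ball about $z$ in the complexification of $H$. It is *analytic* when this holds at every point. We write $Z(A)$ for its set of zeros.

For a nonempty closed convex set $C\subseteq H$, the variational inequality problem (VIP) asks for $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge0\quad\forall\,x\in C.\tag{1}$$
Suppose that $A$ is monotone and $L$-Lipschitz and that (1) has a solution. The extragradient method of Korpelevich [13] then converges weakly, at the cost of two projections and two values of $A$ per step. Malitsky [15] halved this cost with the scheme
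$$x_0,y_0\in H,\qquad x_{n+1}=P_C(x_n-\lambda_nAy_n),\qquad y_{n+1}=2x_{n+1}-x_n,\tag{2}$$
where $\lambda_n$ is constant. Ofoedu, Osigwe, Ibeh and Ezeamama [16] allowed steps such that
$$\{\lambda_n\}\text{ is nonincreasing},\qquad0<a\le\lambda_n\le b<(\sqrt2-1)/L.\tag{3}$$
They asked what condition gives strong convergence for the entire class of monotone mappings. They obtained it under the hypothesis $\|x_{n+1}-x_n\|\le ck^n$ with $k\in(0,1)$. Their argument uses this hypothesis only to conclude that the orbit has finite length. Without extra hypotheses, the increments for a constant step are known to be $O(n^{-1/2})$; see Cai and Zheng [9].

Strong convergence fails for many related processes. Counterexamples are due to Genel and Lindenstrauss [10] for averaged mappings, Baillon [1] for convex gradient flows, Güler [11] for the proximal point method, and Hundal [12] for alternating projections. See also [3] and the recent papers [4, 5, 8]. We know of no earlier example with an analytic mapping.

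On the positive side, Bruck [7] proved strong convergence of the gradient flow of an even convex function, and Okochi [17] relaxed the symmetry. For analytic potentials, the theory of Łojasiewicz [14] and Simon [19] gives finite length, but it requires finite dimension or hypotheses of Fredholm type.

Our purpose is to find exactly how far the hypothesis of [16] can be weakened. Call a positive sequence $\{\varepsilon_n\}$ a *regular rate* if $n\varepsilon_n$ is eventually nonincreasing and $\varepsilon_{n+1}/\varepsilon_n\to1$. We say that it *forces strong convergence* in a class of monotone Lipschitz mappings if the following holds. For every $H$ and every $A$ in the class with $Z(A)\ne\emptyset$, each sequence generated by (2)–(3) with $C=H$ and $\|x_{n+1}-x_n\|=O(\varepsilon_n)$ converges strongly.

**Theorem A.** *Let $\{\varepsilon_n\}$ be a regular rate.*

1. *It forces strong convergence in the class of all monotone Lipschitz mappings if and only if $\sum\varepsilon_n<\infty$.*
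2. *It forces strong convergence in the class of analytic monotone Lipschitz mappings if and only if*
$$\sum_{n\ge2}\frac1{\varepsilon_n\,n^2\log^2n}=\infty.\tag{4}$$

Part 2 is the main result. It shows that analyticity yields strong convergence under bounds that do not give finite length. It also shows that analyticity alone is not enough, and our example is the gradient of a convex function. Behind (4) is a criterion that needs no regularity of the increments. Put
$$\Lambda_j=\sum_{2^{2^j}\le n<2^{2^{j+1}}}\|x_{n+1}-x_n\|.\tag{5}$$
If $A$ is analytic at the weak limit, then either the convergence is strong or $\sum_j(1+\Lambda_j)^{-1}<\infty$ (Theorem 2.2).

Three ideas are borrowed. Testing monotonicity against a negative multiple of a later iterate comes from [7, 17]. Prescribing an orbit along a spherical curve and extending the mapping by Kirszbraun's theorem follows [10, 4], and Part 1 adapts that technique. Chaining planar rotations on separated time scales is due to Baillon [1]. What is new is an approximate symmetry of analytic monotone mappings (Lemma 2.1) and a convex approximation that matches it (Lemma 3.4).

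## 1 Preliminaries

Standard facts on monotone mappings and Moreau envelopes, Opial's lemma and the Baillon–Haddad theorem can be found in [2]. We write $d_n=x_{n+1}-x_n$.

We call $\{x_n\}$ *admissible* for $A$ if there are $y_n,e_n\in H$ and $\lambda_n\in[a,b]\subset(0,\infty)$ such that
$$d_n=-\lambda_nAy_n+e_n,\qquad\sum_n\left(\|d_n\|^2+\|x_n-y_n\|^2+\|e_n\|\right)<\infty.\tag{6}$$

**Lemma 1.1.** *Let $A$ be monotone and continuous with $Z(A)\neq\emptyset$, and let $\{x_n\}$ be admissible. Then $\{x_n\}$ converges weakly to a zero of $A$. For each $z\in Z(A)$, the sequence $\|x_n-z\|$ converges and $\sum\lambda_n\langle Ay_n,y_n-z\rangle<\infty$.*

**Proof.** Put $\sigma_n=\lambda_n\langle Ay_n,y_n-z\rangle\ge0$. Then
$$\|x_{n+1}-z\|^2+2\sigma_n=\|x_n-z\|^2+2\langle e_n,y_n-z\rangle+2\langle d_n,x_n-y_n\rangle+\|d_n\|^2.$$
The right side is at most $(1+\|e_n\|)\|x_n-z\|^2$ plus a summable term. This gives the last two assertions. Since $Ay_n\to0$ and $A$ is maximal monotone, every weak cluster point is a zero. Opial's lemma completes the proof. ∎

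**Lemma 1.2.** *Let $A$ be monotone and $L$-Lipschitz, and suppose that (1) has a solution $z$ in the interior of $C$. Then every sequence generated by (2)–(3) is admissible.*

**Proof.** Whenever (1) is solvable, (2)–(3) give $\sum\|d_n\|^2<\infty$. This follows by summing inequality (32) of [16]; for constant steps see [15, Lemma 3.1]. Also $y_n-x_n=d_{n-1}$ for $n\ge1$.

Put $e_n=d_n+\lambda_nAy_n$, which vanishes if $C=H$. Let $C$ contain the closed ball of radius $r$ about $z$. Then $Az=0$, and the projection inequality gives $\langle e_n,x_{n+1}-z\rangle\le-r\|e_n\|$. Using $\langle Ay_n,y_n-z\rangle\ge0$, we get
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2r\|e_n\|+2(\|e_n\|+\|d_n\|)\|x_{n+1}-y_n\|.$$
Since $\|x_{n+1}-y_n\|$ is square summable, it follows that $\sum\|e_n\|<\infty$. ∎

**Lemma 1.3.** *Let $f$ be holomorphic for $|\zeta|<2r$, with $|f|\le M$ and $M\ge1$. Suppose that $|f|\le\eta$ on $[0,r]$, and let $0<\beta\le\min\{1,\eta\}$. Then*
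$$|f(\zeta)|\le M\eta\,\beta^{-2\sqrt{|\zeta|/r}}\qquad(|\zeta|<r).$$

**Proof.** Write $\zeta=rw^2$ with $\operatorname{Im}w\ge0$. In the upper half of the unit disc, the semicircle has harmonic measure
$$\theta=\frac2\pi\arg\frac{1+w}{1-w}\le\min\{1,2|w|\}.$$
The two-constants theorem [18] gives $|f(rw^2)|\le M^\theta\eta^{1-\theta}\le M\eta\beta^{-\theta}$. ∎

We also use the inequalities of Markov, Chebyshev and Bernstein [6]. Let $p$ be a polynomial of degree at most $D$, with $|p|\le1$ on an interval $I$ of length at least $3$. Then:

* **(P1)** $|p'|\le D^2$ on $I$.
* **(P2)** $|p(\zeta)|\le\exp\big(2D\sqrt{\operatorname{dist}(\zeta,I)}\big)$ for real $\zeta$.
* **(P3)** $|p(\zeta)|\le e^{K_RD}$ for complex $\zeta$ with $\operatorname{dist}(\zeta,I)\le R$, where $K_R$ depends only on $R$.

## 2 Main Result

We begin with a substitute for oddness of the mapping.

**Lemma 2.1.** *Let $A$ be monotone and analytic at $0$, with $A0=0$, and let $R\ge1$. There are $K,r>0$ with the following property. If $\|p\|,\|q\|\le R$, $\beta\in(0,1]$, $\|Aq\|\le\beta$ and $\alpha=\|Ap\|+\beta$, then*
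$$\langle Ap,p+\delta q\rangle\ge-\frac K\delta\sqrt{\alpha\beta}\;\beta^{-K\sqrt\delta}\qquad(0<\delta<r).\tag{7}$$

**Proof.** For $z=sq+tp$, put $\varphi(s,t)=\langle Az,p\rangle$ and $\psi(s,t)=\langle Az,q\rangle$. There are $r\in(0,1/4]$ and $M\ge1$, independent of $p$ and $q$, such that both functions extend holomorphically to $|s|,|t|<2r$ with modulus at most $M$.

Let $h=\langle Az,z\rangle=s\psi+t\varphi$. For real $|s|,|t|\le r$, monotonicity between $z$ and each of $0,p,q$ gives
$$h\ge0,\qquad\varphi\le h+2R\alpha,\qquad\psi\le h+2R\beta.$$
Hence
$$t\varphi=h-s\psi\ge-R\beta\qquad(0\le s\le r,\ -r\le t\le r).\tag{8}$$
For $s,t\in[0,r]$ we also have $h\le(s+t)h+2R(s\beta+t\alpha)$, so $h\le4R(s\beta+t\alpha)$. On this square, therefore,
$$|t\varphi(s,t)|\le R\alpha,\qquad0\le\psi(s,0)\le4R\beta.$$

Put $\Gamma=M\beta^{-2\sqrt{\delta/r}}$ and fix $s\in[0,r]$. Lemma 1.3, applied to $t\mapsto t\varphi(s,t)$, gives $|\varphi(s,t)|\le R\Gamma\alpha/\delta$ on the circle $|t|=\delta$. By the maximum principle and Schwarz's lemma,
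$$|\varphi(s,t)-\varphi(s,0)|\le2R\Gamma\alpha|t|/\delta^2\qquad(|t|\le\delta).$$
Combining this with (8) at $t=\pm\delta\sqrt{\beta/\alpha}$, we obtain
$$|\varphi(s,0)|\le3R\Gamma\sqrt{\alpha\beta}/\delta\qquad(0\le s\le r).$$
Now Lemma 1.3 in the variable $s$ gives
$$|\varphi(-\delta,0)|\le3R\Gamma^2\sqrt{\alpha\beta}/\delta,\qquad|\psi(-\delta,0)|\le4R\Gamma\beta.$$
Finally, monotonicity between $p$ and $-\delta q$ yields
$$\langle Ap,p+\delta q\rangle\ge\varphi(-\delta,0)+\delta\psi(-\delta,0)\ge-7R\Gamma^2\sqrt{\alpha\beta}/\delta.$$
This gives (7) with $K=\max\{7RM^2,4/\sqrt r\}$. ∎

### 2.1 Strong convergence theorem for analytic monotone mappings

**Theorem 2.2.** *Let $A:H\to H$ be monotone and continuous with $Z(A)\ne\emptyset$. Let $\{x_n\}$ be admissible, with weak limit $x^*$, and define $\Lambda_j$ by (5). If $A$ is analytic at $x^*$ and*
$$\sum_j\frac1{1+\Lambda_j}=\infty,\tag{9}$$
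*then $\{x_n\}$ converges strongly to $x^*$.*

**Proof.** We may take $x^*=0$. Suppose that $\rho=\lim\|x_n\|>0$. By Lemma 1.1, the numbers $\sigma_n=\lambda_n\langle Ay_n,y_n\rangle\ge0$ are summable. We shall bound their sum over the $j$-th block from below.

Let $R\ge1$ bound all $\|x_n\|$ and $\|y_n\|$, and take $K,r$ from Lemma 2.1. Fix $c\in(0,r)$ with $2K\sqrt c\le1/16$. Then fix $N$ such that
$$\sum_{n\ge N}\left(c^{-1}\sigma_n+R\|e_n\|\right)\le\rho^2/4.\tag{10}$$
In this proof, constants implied by $\lesssim$ may depend on $A$ and on the sequence, but not on the indices.

Consider a large $j$ with $1+\Lambda_j\le j^2$, and put
$$\nu=2^{2^j},\qquad k=4\left\lceil4R(1+\Lambda_j)/\rho^2\right\rceil,\qquad\nu_i=\lceil\nu^{1+i/k}\rceil.$$
Since $k\lesssim j^2$, the number $\nu^{1/k}$ grows faster than every power of $j$. Split the block $[\nu,\nu^2)$ into the integer intervals $I_i=[\nu_i,\nu_{i+1})$, $0\le i<k$, and write
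$$l_i=\sum_{n\in I_i}\|d_n\|,\qquad\mu_i=\sum_{n\in I_i}\sigma_n.$$
By (6),
$$\sum_n\|Ay_n\|^2<\infty,\qquad\sum_{\nu\le n<\nu^2}\|Ay_n\|\lesssim k.\tag{11}$$

Fix $i$ with $3k/4\le i<k$. The interval $I_i$ has at least $\nu_{i+1}/2$ elements. So there is $m\in I_i$ for which $q=y_m$ satisfies
$$\|Aq\|\le\beta:=K_1k/\nu_{i+1},$$
where $K_1\ge1$ is a constant. Note that $\nu^{-2}\le\beta\le K_1k\nu^{-7/4}\le1$.

Apply (7) with $p=y_n$. For a finite set $I$ of indices and $0<\delta\le c$, we get
$$\sum_{n\in I}\langle d_n-e_n,q\rangle\le\frac1\delta\sum_{n\in I}\sigma_n+E(I,\delta),\tag{12}$$
where
$$E(I,\delta)=\frac{Kb}{\delta^2}\,\nu^{2K\sqrt\delta}\sum_{n\in I}\left(\sqrt{\beta\|Ay_n\|}+\beta\right).$$

For $I=[N,\nu)$, take $\delta=c$. By (11) and Hölder's inequality,
$$E(I,c)\lesssim\nu^{1/16}\left(\sqrt\beta\,\nu^{3/4}+\beta\nu\right)\lesssim k\nu^{-1/16}.$$
For $I=I_h$ with $h<i$, take $\delta=c\theta^2$, where $\theta=(i-h)/k$. We have $\beta\nu_{h+1}\lesssim k\nu^{-\theta}$. By (11) and the Cauchy–Schwarz inequality,
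$$E(I_h,c\theta^2)\lesssim k^4\nu^{\theta/16}\cdot k\nu^{-\theta/2}\le k^5\nu^{-1/(4k)}.$$
The sum of all these errors tends to zero as $j\to\infty$, uniformly in $i$.

Add the corresponding inequalities (12). Using (10) and $\|x_m-x_{\nu_i}\|\le l_i$, we obtain
$$\langle x_m-x_N,y_m\rangle\le\frac{\rho^2}4+\frac{k^2}c\sum_{h<i}\frac{\mu_h}{(i-h)^2}+Rl_i+o(1).$$
The left side tends to $\rho^2$ as $m\to\infty$, because $y_m\rightharpoonup0$ and $x_m-y_m\to0$. Thus, for large $j$,
$$\frac{\rho^2}2\le\frac{k^2}c\sum_{h<i}\frac{\mu_h}{(i-h)^2}+Rl_i.$$
Summing over the $k/4$ values of $i$ gives
$$\frac{k\rho^2}8\le\frac{2k^2}c\sum_h\mu_h+R\Lambda_j.$$
Since $R\Lambda_j\le k\rho^2/16$, it follows that
$$\sum_{\nu\le n<\nu^2}\sigma_n\ge\frac{c\rho^2}{32k}\gtrsim\frac1{1+\Lambda_j}.$$
So the terms of (9) with $1+\Lambda_j\le j^2$ have a finite sum. The other terms are less than $j^{-2}$. This contradicts (9). ∎

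**Corollary 2.3.** *In Theorem 2.2, condition (9) may be replaced by either of the following:*

1. *$\|d_n\|=O(\varepsilon_n)$ for a regular rate satisfying (4);*
2. *$\liminf_{n\to\infty}(\log\log n)^{-2}\sum_{i<n}\|d_i\|<\infty$.*

**Proof.** Write $n_j=2^{2^j}$. In the first case, put $B_j=2^jn_j\varepsilon_{n_j}$. For large $j$, monotonicity of $n\varepsilon_n$ gives
$$\Lambda_j\lesssim B_j,\qquad\sum_{n_{j-1}\le n<n_j}\frac1{\varepsilon_nn^2\log^2n}\lesssim\frac1{B_j}.$$
Hence $\sum1/B_j=\infty$, and (9) follows.

In the second case, $\sum_{j<J}\Lambda_j\lesssim J^2$ for infinitely many $J$. For these $J$, the Cauchy–Schwarz inequality gives $\sum_{J/2\le j<J}(1+\Lambda_j)^{-1}\gtrsim1$. Again (9) follows. ∎

## 3 Weak Convergence Without Strong Convergence

The examples in this section use a constant step $\lambda$. Replacing $A$ by $\lambda A$, we take $\lambda=1$ in the proofs.

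### 3.1 Lipschitz mappings

**Theorem 3.1.** *Let $\{\varepsilon_n\}$ be a regular rate with $\sum\varepsilon_n=\infty$, and let $\lambda,L>0$. There are a monotone $L$-Lipschitz mapping $A$ on $H=L^2(\mathbb R)$, with $A0=0$, and a sequence generated by (2) with $C=H$ and $\lambda_n=\lambda$, such that $\|d_n\|=O(\varepsilon_n)$ and $x_n\to0$ weakly but not strongly.*

**Proof.** Translates of a suitable Gaussian form a smooth curve $\xi$ in $H$ with $\langle\xi(s),\xi(t)\rangle=e^{-(s-t)^2/2}$. It satisfies $\|\xi'\|=1$ and $\|\xi''\|=\sqrt3$.

Put $K=8(32+16/L)$, and let $\eta>0$ be small in terms of $K$ and $L$. For $n\ge-1$, let $h_n=c\varepsilon_{n+N}$. If $N$ is large and then $c$ is small, regularity gives
$$h_n^2/\eta\le h_n-h_{n+1}\le\eta h_n.\tag{13}$$
In particular, $h_n\le\eta^2$ and $\sum h_n^2\le\eta^3$. Starting from $s_{-1}=0$ and $\rho_{-1}=1$, define
$$s_{n+1}=s_n+h_n,\qquad\rho_{n+1}=\rho_ne^{-Kh_n^2},\qquad x_n=\rho_n\xi(s_n).$$
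Put $y_n=x_n+d_{n-1}$ for $n\ge0$. Then $\|x_n\|\ge1/2$, and $x_n\rightharpoonup0$ because $s_n\to\infty$. Moreover,
$$\|d_n-\rho_nh_n\xi'(s_n)\|\le2Kh_n^2,\qquad\|d_n\|\le2h_n,\qquad-\langle d_n,x_n\rangle\ge Kh_n^2/8.\tag{14}$$

Prescribe $A0=0$ and $Ay_n=-d_n$. It suffices to prove that $\langle Au-Av,u-v\rangle\ge\|Au-Av\|^2/L$ at these points. Indeed, $I-(2/L)A$ is then nonexpansive, and Kirszbraun's theorem extends it to $H$.

For the pair $(y_n,0)$, (14) gives $-\langle d_n,y_n\rangle\ge(K/8-8)h_n^2\ge\|d_n\|^2/L$.

For $m<n$, put $\tau=s_n-s_m$, $\Delta=h_m-h_n$ and $E=\langle d_m-d_n,y_n-y_m\rangle$. By (13),
$$\max\{h_m^2,h_n\tau\}\le\sum_{m\le i<n}h_i^2\le\eta\Delta,\qquad\Delta\le\eta\tau.$$
With (14), this gives $\|d_m-d_n\|\le8\Delta$. The same bound for $m-1,n-1$ gives $\|d_{m-1}-d_{n-1}\|\le16\eta\tau$.

Suppose first that $\tau\le1$. We have $\|x_n-x_m\|\le2\tau$ and
$$\langle\rho_mh_m\xi'(s_m)-\rho_nh_n\xi'(s_n),\,x_n-x_m\rangle=\rho_m\rho_n\Delta\tau e^{-\tau^2/2}\ge\Delta\tau/8.$$
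For small $\eta$, therefore,
$$E\ge\left(\tfrac18-8K\eta-128\eta\right)\Delta\tau\ge64\eta\Delta\tau/L\ge\|d_m-d_n\|^2/L.$$

Suppose next that $\tau>1$. Then
$$\langle d_m,x_n\rangle+\langle d_n,x_m\rangle=\rho_m\rho_ne^{-\tau^2/2}\left(e^{\tau h_m-(K+\frac12)h_m^2}+e^{-\tau h_n-(K+\frac12)h_n^2}-2\right).$$
The last factor is at least $\tau\Delta-(2K+1)h_m^2\ge0$. So (14) yields
$$E\ge(K/8-32)h_m^2=16h_m^2/L\ge\|d_m-d_n\|^2/L.$$
This completes the proof. ∎

### 3.2 Analytic mappings

**Theorem 3.2.** *Let $\omega:[1,\infty)\to(0,\infty)$ be nondecreasing with $\int_1^\infty\omega(t)t^{-2}\,dt<\infty$, and let $\lambda,L>0$ satisfy $\lambda L\le1/2$. There are $x_0\in\ell^2$ and a convex function $F$ on $\ell^2$, with unique minimizer $0$ and analytic $L$-Lipschitz gradient $A$, for which the following holds. Let $x_{n+1}=x_n-\lambda Ay_n$ be any one of:*

* *the reflected gradient method, $y_0=x_0$ and $y_n=2x_n-x_{n-1}$;*
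* *the gradient method, $y_n=x_n$;*
* *the proximal point method, $y_n=x_{n+1}$.*

*Then $x_n\to0$ weakly but not strongly, and $\|d_n\|=O\big(1/(n\,\omega(\log n))\big)$.*

The proof needs three lemmas. In this subsection, constants implied by $\lesssim$ are absolute.

Let $m$ be an integer and let $1/m\le\delta\le\delta_0$, where $\delta_0$ is a sufficiently small absolute constant. For $z=(s,t)\in\mathbb R^2$, put
$$Y=s+t+8\delta,\qquad u=s/Y,\qquad\phi(u)=(1+u)^m-1-mu,\qquad g(z)=s^2+Y\phi(u).$$
Let $Q=[-\delta,2]^2$ and $Q'=[-2\delta,3]^2$. On $Q'$ we have $4\delta\le Y\le7$ and $-1/2\le u\le1$. The function $Y\phi(u)$ is convex there, being the perspective of a convex function. Its derivatives of order at most two are $\lesssim m^32^m$ in modulus. In particular,
$$\|\nabla g\|,\ \|\nabla^2g\|\le e^m\ \text{ on }Q',\qquad\nabla g(0,t)=0.\tag{15}$$

The gradient flow of $g$ makes a quarter turn with little loss of norm.

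**Lemma 3.3.** *Let $\dot z=-\nabla g(z)$ and $z(0)=(r,0)$, where $1/2\le r\le3/2$. Then $z(\tau)\in[0,3/2]^2$ for all $\tau>0$, and*
$$0\le r^2-\|z(\tau)\|^2\lesssim\delta,\qquad\|\dot z(\tau)\|\lesssim\frac1{m\tau},\qquad s(\tau)\lesssim\frac1\tau.$$

**Proof.** For $0\le u\le1$ we have
$$\phi''\ge m\phi'/3,\qquad0\le\phi\le\min\{u,3/m\}\,\phi',\qquad\phi'\ge m(m-1)u.$$
The equations are $\dot s=-2s-\phi-(1-u)\phi'$ and $\dot t=u\phi'-\phi$. Thus $s>0$ and $t\ge0$ at all times, and
$$-\tfrac12\tfrac d{d\tau}\|z\|^2=2s^2+(s+t)\phi+8\delta u\phi'\ge0.$$
It follows that $Y\le3$ and $s\le3u\lesssim\phi'/m^2$. Hence $-\frac d{d\tau}\|z\|^2\lesssim\delta\phi'$ and $\|\dot z\|\lesssim\phi'$. Also,
$$Y\dot u=(1-u)\dot s-u\dot t\le-\phi'/2+\phi\le-\phi'/3,$$
so $\dot u\le-\phi'/9$. This gives $\int_0^\infty\phi'(u)\,d\tau\le9$. It also gives $\frac d{d\tau}\phi'(u)\le-\frac m{27}\phi'(u)^2$, whence $\phi'(u)\le27/(m\tau)$. The three estimates follow. ∎

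The square root in the next lemma is the counterpart of the one in the exponent of (7).

**Lemma 3.4.** *There is an entire function $G$ on $\mathbb C^2$, real and convex on $\mathbb R^2$, such that $G(0)=0$, $G\ge s^2$ on $\mathbb R^2$, and $\|\nabla G-\nabla g\|\le e^{-21m}$ on $Q$. On the complex ball of radius $R$ it satisfies*
$$\|\nabla G\|+\|\nabla^2G\|\le\exp\big(K_R\,m/\sqrt\delta\big),\tag{16}$$
*where $K_R$ depends only on $R$.*

**Proof.** A rescaled Chebyshev polynomial $\chi$ of degree $\lesssim\delta^{-1/2}$ satisfies $\chi(0)=1$ and $|\chi|\le e^{-24}/8$ on $[4\delta,7]$. Put
$$E(Y)=\frac{\int_0^{\chi(Y)}v^m(1-v)^m\,dv}{\int_0^1v^m(1-v)^m\,dv},\qquad P(z)=Y\phi(u)\,(1-E(Y)).$$
Since $Y^{m+1}$ divides $1-E(Y)$, the function $P$ is a polynomial. Choose an integer $D\ge\max\{\deg P,\deg E\}$ with $m/\sqrt\delta\le D\lesssim m/\sqrt\delta\le m^{3/2}$.

The denominator of $E$ is at least $4^{-m}/(2m+1)$. Hence $|E|\le(2m+1)e^{-24m}$ on $[4\delta,7]$. By (P1), the gradient and Hessian of $P-Y\phi(u)$ have norm at most $e^{-22m}$ on $Q'$. Applying (P2) in each variable gives
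$$\|\nabla^2P(z)\|\lesssim e^me^{4D\sqrt d}\qquad(z\in\mathbb R^2),\tag{17}$$
where $d$ is the distance from $z$ to $Q'$ in the maximum norm.

We now restore convexity. Let $\Psi$ be the entire function with $\Psi(0)=0$ and
$$\Psi'(\tau)=\int_{-\infty}^\tau e^v\cosh^2(50D\sqrt v)\,dv.$$
It is convex and increasing on $\mathbb R$. We have $\Psi'(\tau)\le1$ for $\tau\le0$, and $\Psi'(\tau)\ge\frac\tau8e^{50D\sqrt{2\tau}}$ for $\tau>0$. Let $\pi_1,\dots,\pi_4$ be obtained by adding $\delta(s^2+t^2)/20$ to
$$-s-\tfrac32\delta,\qquad-t-\tfrac32\delta,\qquad s-\tfrac52,\qquad t-\tfrac52.$$
Each $\pi_i$ is negative on $Q$, and $\nabla^2(\Psi\circ\pi_i)\ge\frac\delta{10}\Psi'(\pi_i)I$ on $\mathbb R^2$. Put
$$G_0=P+e^{-22m}\Big(s^2+t^2+\sum_i\Psi\circ\pi_i\Big).$$
Its Hessian is positive on $Q'$. At a point outside $Q'$, some $\pi_i$ is at least $d+\delta/2$. The corresponding term contributes at least $\frac{\delta^2}{160}e^{3m}e^{25D\sqrt d}I$ to the Hessian, which dominates (17). So $G_0$ is convex on $\mathbb R^2$.

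On $Q$ we have $\|\nabla G_0-\nabla(Y\phi(u))\|\lesssim e^{-22m}$, and $\nabla(Y\phi(u))$ vanishes at the origin. Hence
$$G=s^2+G_0-G_0(0)-\nabla G_0(0)\cdot z$$
has the stated properties on $\mathbb R^2$. The bound (16) follows from (P3) and $|\cosh(50D\sqrt v)|\le e^{50D\sqrt{|v|}}$. ∎

**Lemma 3.5.** *Let $F$ be convex with minimizer $0$ and $\frac12$-Lipschitz gradient $A$. Consider any of the three methods of Theorem 3.2, with $\lambda=1$ and $\|x_0\|=1$. Put $v_n=Ay_n$ and $q_n=y_n+v_n-y_{n-1}$. Then $\|y_n\|\le2$, and there is a nonincreasing sequence $w_n\ge\|v_n\|$ with $w_0\lesssim\|Ax_0\|$ such that, for $n\ge1$,*
$$w_n\lesssim\frac1n,\qquad\sum_{i>n}\|q_i\|\lesssim\frac1{\sqrt n},\qquad(2nw_{2n})^2\lesssim nw_n\Big(\|y_{2n}-y_n\|+\frac1n\Big).\tag{18}$$

**Proof.** Set $v_{-1}=0$ and $\Delta_n=v_n-v_{n-1}$. In the three cases, $y_n-x_n$ equals $-v_{n-1}$, $0$ and $-v_n$, respectively. The Baillon–Haddad theorem gives $\langle Ax-Ay,x-y\rangle\ge2\|Ax-Ay\|^2$. Applied to $y_n$ and $0$, it yields
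$$\|x_{n+1}\|^2+2\|v_n\|^2\le\|x_n\|^2+\|v_{n-1}\|^2.$$
So $\|x_n\|\le1$, $\|v_n\|\le1$ and $\|y_n\|\le2$.

Next, $y_n-y_{n-1}=-v_{n-1}-\zeta_n$, where $\zeta_n$ is $\Delta_{n-1}$, $0$ or $\Delta_n$. The same inequality, applied to $y_n$ and $y_{n-1}$, gives
$$\|v_n\|^2-\|v_{n-1}\|^2\le-3\|\Delta_n\|^2-2\langle\Delta_n,\zeta_n\rangle\le\|\Delta_{n-1}\|^2-2\|\Delta_n\|^2.$$
Thus $w_n^2=\|v_n\|^2+\|\Delta_n\|^2$ satisfies $w_n^2+\|\Delta_n\|^2\le w_{n-1}^2$. Also $w_0\le\sqrt2\|Ax_0\|\le1$. Since $q_n=\Delta_n-\zeta_n$, we get
$$\sum_{i>n}\|\Delta_i\|^2\le w_n^2,\qquad\sum_{i>n}\|q_i\|^2\le6w_n^2.\tag{19}$$

By convexity,
$$F(y_{i-1})-F(y_i)\ge\langle v_i,v_i-q_i\rangle\ge\tfrac12(\|v_i\|^2-\|q_i\|^2).$$
Sum over $n<i\le2n$, and use (19) and $F(y_n)-F(y_{2n})\le w_n\|y_n-y_{2n}\|$. This gives $nw_{2n}^2\le2w_n\|y_{2n}-y_n\|+7w_n^2$, that is,
$$(2nw_{2n})^2\le nw_n\left(8\|y_{2n}-y_n\|+28w_n\right).$$
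The last factor is at most $60$, so $2^jw_{2^j}\le60$ for all $j$. This proves the first and third parts of (18). The second follows from (19) by the Cauchy–Schwarz inequality on dyadic intervals. ∎

**Proof of Theorem 3.2.** Recall that $\lambda=1$, so $L\le1/2$.

*Step 1: Parameters.* Replace $\omega(t)$ by the larger nondecreasing function
$$t^{3/4}+2\int_1^\infty\omega(tv)v^{-3}\,dv=t^{3/4}+2t^2\int_t^\infty\omega(v)v^{-3}\,dv.$$
The integral condition is preserved. We may therefore assume that $\omega(t)\ge t^{3/4}$ and that $\omega(t)/t^2$ is nonincreasing. The integral condition also gives $\omega(t)=o(t)$.

Let $J_0$ be large, in terms of $\omega$ and $L$. For $k\ge1$, put
$$m_k=\lceil\omega(J_{k-1})\rceil,\qquad J_k=J_{k-1}+4m_k,\qquad c_k=e^{-J_k},\qquad N_{k-1}=\lceil e^{J_{k-1}+2m_k}\rceil,$$
$$\tau_k=\sum_{j\ge k}(m_j/J_j)^2,\qquad\delta_k=(m_k/J_k)^2\,\tau_k^{-1/2}.$$
We have $\tau_k\le\int_{J_{k-1}}^\infty\omega(t)t^{-2}dt$. So $\tau_k\to0$, and $\tau_1$ is as small as we please when $J_0$ is large. Consequently,
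$$m_k\le\sqrt{\tau_1}\,J_k,\qquad m_k\le m_{k+1}\le2m_k,\qquad\delta_k\ge\frac1{m_k},\qquad\sum_k\delta_k\le2\sqrt{\tau_1},\qquad\frac{m_k}{\sqrt{\delta_k}}=\tau_k^{1/4}J_k.\tag{20}$$
The third inequality uses $m_k^3\ge J_{k-1}^{9/4}\ge J_k^2$. Let $g_k$, $Q_k$ and $G_k$ correspond to the parameters $(m_k,\delta_k)$.

*Step 2: The function.* Let $\mathbf b_1,\mathbf b_2,\dots$ be the standard basis of $\ell^2$, and write $x[j]=\langle x,\mathbf b_j\rangle$. Define
$$f_k(z)=\min_{p\in\mathbb R^2}\Big\{c_kG_k(p)+\frac L4\|z-p\|^2\Big\},\qquad F(x)=\sum_{k\ge1}f_k(x[k],x[k+1]),\qquad x_0=\mathbf b_1.$$
Each Moreau envelope $f_k$ is convex, has an $(L/2)$-Lipschitz gradient, and satisfies $f_k(0)=0$ and $f_k\ge c_ks^2/2$. Separating odd and even $k$, we see that $A=\nabla F$ is $L$-Lipschitz. The only minimizer of $F$ is $0$.

We have $\nabla f_k(z)=c_k\nabla G_k(p)$, where $p$ solves
$$p+(2/L)c_k\nabla G_k(p)=z.$$
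So $f_k$ is analytic, by the inverse function theorem. Fix $R$. For all large $k$, (16), (20) and the contraction principle give a holomorphic solution $p(z)$ on the complex ball of radius $R$, with $\|\nabla f_k\|\le e^{-J_k/2}$ there. These bounds are summable. Hence $A$ is analytic at every point.

For real $\|z\|\le3$ we have $\|p\|\le3$. If $J_0$ is large, (16) and (20) therefore give, for every $k$,
$$\|\nabla f_k(z)\|\le e^{-J_k/2},\qquad\|\nabla f_k(z)-c_k\nabla G_k(z)\|\le c_ke^{-J_k/2}.\tag{21}$$
It follows that, on $Q_k$,
$$\|\nabla f_k-c_k\nabla g_k\|\le c_ke^{-20m_k},\qquad\|\nabla f_k\|\le B_k:=2c_ke^{m_k}.\tag{22}$$
By the choice of parameters,
$$B_{j+1}\le B_j/2,\qquad N_{k-1}B_j\lesssim e^{-m_j}\quad(j\ge k).\tag{23}$$

*Step 3: The orbit.* Put $r_k=y_{N_{k-1}}[k]$. We prove by induction that
$$y_n[k]\ge-\delta_k\quad(n\le N_{k-1}),\qquad\tfrac34\le r_k\le\tfrac54.\tag{24}$$
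By Lemma 3.5, $\|v_n\|\lesssim\|A\mathbf b_1\|\le B_1$. Hence $\|y_n-\mathbf b_1\|\lesssim e^{-m_1}$ for $n\le N_0$, which settles $k=1$. Assume (24) up to $k$.

We first claim that $|v_n[j]|\le2B_{j-1}$ for all $j>k$ and $n\le N_{k-1}$. Suppose that this holds at all times before $n$. By (23) and (21), for $j>k$,
$$|x_n[j]|\le2nB_{j-1}\lesssim e^{-m_{j-1}},\qquad|y_n[j]-x_n[j]|\le2e^{-J_{j-1}/2}.$$
Thus $|y_n[j]|\le1/m_j\le\min\{\delta_{j-1},\delta_j\}$. Together with (24), this places $(y_n[j],y_n[j+1])$ in $Q_j$ for every $j\ge k$. Now (22) proves the claim at time $n$. In particular,
$$\sum_{j>k}|y_n[j]|\lesssim N_{k-1}B_k\lesssim e^{-m_k}\qquad(n\le N_{k-1}).\tag{25}$$

For the earlier coordinates, use $F(y_n)\le\langle v_n,y_n\rangle\lesssim1/n$ and $f_j\ge c_js^2/2$. At $n=N_{k-1}$, these give $\sum_{j<k}y_n[j]^2\lesssim e^{-2m_k}$. Therefore
$$\|y_{N_{k-1}}-r_k\mathbf b_k\|\lesssim e^{-m_k}.\tag{26}$$
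The constant here does not depend on errors made at earlier stages.

Let $z$ be the flow of Lemma 3.3 for $g_k$ and $r=r_k$, placed in the plane of $\mathbf b_k$ and $\mathbf b_{k+1}$. Put $\gamma(\tau)=z(c_k(\tau-N_{k-1}))$. Only $f_{k-1}$, $f_k$ and $f_{k+1}$ contribute to $A\gamma$. By (15) and (22),
$$\|\gamma(n)+A\gamma(n)-\gamma(n-1)\|\le c_{k-1}e^{-20m_{k-1}}+c_ke^{-20m_k}+B_{k+1}+c_k^2e^{2m_k},$$
where the first term is absent if $k=1$. Since $N_k\le2e^{4m_k}/c_k$, (20) and (23) show that the right side is $\lesssim e^{-m_k}/N_k$.

On the other hand, $y_n+Ay_n=y_{n-1}+q_n$, and $\sum_{n>N_{k-1}}\|q_n\|\lesssim e^{-m_k}$ by (18). The mapping $(I+A)^{-1}$ is nonexpansive. Starting from (26), we conclude that
$$\|y_n-\gamma(n)\|\lesssim e^{-m_k}\qquad(N_{k-1}\le n\le N_k).\tag{27}$$

By (25) and (27), $y_n[k+1]\ge-\delta_{k+1}$ for $n\le N_k$. Since $c_k(N_k-N_{k-1})\gtrsim e^{2m_k}$, Lemma 3.3 and (27) give $|r_{k+1}-r_k|\lesssim\delta_k$. Hence $|r_{k+1}-1|\lesssim\sum_j\delta_j$. So $|r_{k+1}-1|\le1/4$ if $J_0$ is large, and the induction is complete.

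By (27) and Lemma 3.3, $\|y_n\|\ge1/2$ for all $n$. By (18), $\{x_n\}$ is admissible, so it converges weakly to $0$. As $x_n-y_n\to0$, the convergence is not strong.

*Step 4: The increments.* By (15), (23) and Lemma 3.3,
$$\|\gamma'(\tau)\|\lesssim\min\Big\{B_k,\ \frac1{m_k(\tau-N_{k-1})}\Big\}\lesssim\frac1{m_k\tau}.$$
Let $N_{k-1}\le n<N_k$. Then $2n\le N_{k+1}$, and $\omega(\log n)\le\omega(2J_{k-1})\le4m_k$. Using (27) for $k$ and $k+1$, we get
$$\|y_{2n}-y_n\|\lesssim1/m_k\lesssim1/\omega(\log n).$$
By (18), the numbers $U_j=2^jw_{2^j}\,\omega(\log2^j)$ satisfy $U_{j+1}^2\lesssim U_j$ for large $j$. They are therefore bounded. Since $w_n$ is nonincreasing, $\|d_n\|=\|v_n\|=O\big(1/(n\,\omega(\log n))\big)$. ∎

**Proof of Theorem A.** In Part 1, summability makes $\{x_n\}$ a Cauchy sequence, and Theorem 3.1 gives the converse.

In Part 2, sufficiency follows from Lemma 1.2 and Corollary 2.3. Suppose that the series (4) converges. After changing finitely many terms, we may assume that $n\varepsilon_n$ is nonincreasing. Put $\omega(t)=1/(n\varepsilon_n)$ for $\log n\le t<\log(n+1)$. Then $\omega$ is nondecreasing and $\int_1^\infty\omega(t)t^{-2}dt<\infty$. Theorem 3.2, with $\lambda L<\sqrt2-1$, supplies the required example. ∎

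**Remark 3.6.** Criterion (9) is also exact. Let $D_j>0$ be arbitrary numbers with $\sum_{j\ge0}1/D_j<\infty$. Apply Theorem 3.2 to $\omega(t)=\sum_{2^j\log2\le t}2^j/D_j$. This gives an analytic example with $\Lambda_j=O(D_j)$ that does not converge strongly.

## 4 Applications

### 4.1 Variational inequalities, zeros and fixed points

**Theorem 4.1.** *Let $A:H\to H$ be monotone, $L$-Lipschitz and analytic at each of its zeros, with $Z(A)\ne\emptyset$. Let $\{x_n\}$ be generated by one of the following methods:*

1. *scheme (2)–(3), where VIP (1) has a solution in the interior of $C$;*
2. *the extragradient method $x_{n+1}=x_n-\lambda_nA(x_n-\lambda_nAx_n)$, with $\lambda_n\in[a,b]\subset(0,1/L)$;*
3. *the proximal point method $x_{n+1}=(I+\lambda_nA)^{-1}x_n$, with $\lambda_n\in[a,b]\subset(0,\infty)$;*
4. *the Mann iteration $x_{n+1}=x_n-\lambda_nAx_n$, with $I-A$ nonexpansive and $\lambda_n\in[a,b]\subset(0,1)$.*

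*If (9) holds, then $\{x_n\}$ converges strongly to a zero of $A$. In the first case, the limit solves (1).*

**Proof.** The first method is admissible by Lemma 1.2. For the others, take $e_n=0$ and $y_n=x_n-\lambda_nAx_n$, $y_n=x_{n+1}$ and $y_n=x_n$, respectively. Their standard Fejér inequalities [2, 13] give (6). Now apply Theorem 2.2. In the first case the limit is a zero of $A$ lying in $C$, so it solves (1). ∎

A mapping $T$ is pseudocontractive exactly when $I-T$ is monotone. Taking $A=I-T$ and $C=H$, we obtain strong convergence to a fixed point under (9), for any Lipschitz pseudocontraction that has fixed points and is analytic at them.

### 4.2 Convex minimization

**Theorem 4.2.** *Let $F$ be convex, with a minimizer and an analytic $L$-Lipschitz gradient. Let $x_{n+1}=x_n-\lambda\nabla F(x_n)$, where $0<\lambda\le1/(2L)$. If*
$$F(x_n)-\min F=O\Big(\frac{(\log\log n)^2}{n\log^2n}\Big),$$
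*then $\{x_n\}$ converges strongly. The statement is false if the exponent of $\log\log n$ is replaced by any number greater than $2$.*

**Proof.** Convexity and the descent lemma give
$$\frac{\|d_n\|^2}{2\lambda}\le F(x_n)-F(x_{n+1})\le\frac{\|d_n\|^2}\lambda.$$
By the left inequality, the sequence is admissible and $\sum_{n\le i<2n}\|d_i\|=O(\log\log n/\log n)$. The $j$-th block in (5) consists of $2^j$ dyadic intervals, so $\Lambda_j=O(j)$. Hence Theorem 2.2 applies.

For the last assertion, let $p>1$ and use Theorem 3.2 with $\omega(t)=t/\log^pt$ for large $t$. There $F(x_n)\to\min F$. Summing the right inequality gives $F(x_n)-\min F=O\big((\log\log n)^{2p}/(n\log^2n)\big)$. ∎

## 5 Example

For real $p$ and large $n$, consider the regular rate
$$\varepsilon_n=\frac{(\log\log n)^p}{n\log n}.$$
The series $\sum\varepsilon_n$ converges exactly when $p<-1$, and (4) holds exactly when $p\le1$. Theorem A therefore determines whether this rate forces strong convergence of (2)–(3) with $C=H$:

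| Exponent | Monotone Lipschitz mappings | Analytic monotone Lipschitz mappings |
|---|---|---|
| $p<-1$ | yes | yes |
| $-1\le p\le1$ | no | yes |
| $p>1$ | no | no |

## References

[1] J.-B. Baillon, *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$*, J. Funct. Anal. 28 (1978), 369–376.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] H. H. Bauschke, E. Matoušková and S. Reich, *Projection and proximal point methods: convergence results and counterexamples*, Nonlinear Anal. 56 (2004), 715–738.

[4] H. H. Bauschke and T. T. Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491, 2026.

[5] H. H. Bauschke and T. T. Tung, *A family of alternating projection examples whose Cesàro means fail to converge strongly*, arXiv:2611.14829, 2026.

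[6] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[7] R. E. Bruck, *Asymptotic convergence of nonlinear contraction semigroups in Hilbert space*, J. Funct. Anal. 18 (1975), 15–26.

[8] M. N. Bùi, H. Luo and X. Wang, *The Douglas–Rachford algorithm for normal cones converges only weakly*, arXiv:2610.26147, 2026.

[9] Y. Cai and W. Zheng, *Accelerated single-call methods for constrained min-max optimization*, arXiv:2210.03096, 2022.

[10] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math. 22 (1975), 81–86.

[11] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. 29 (1991), 403–419.

[12] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. 57 (2004), 35–61.

[13] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekon. Mat. Metody 12 (1976), 747–756.

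[14] S. Łojasiewicz, *Une propriété topologique des sous-ensembles analytiques réels*, in Les Équations aux Dérivées Partielles, CNRS, Paris, 1963, 87–89.

[15] Yu. Malitsky, *Projected reflected gradient methods for monotone variational inequalities*, SIAM J. Optim. 25 (2015), 502–520.

[16] E. U. Ofoedu, C. B. Osigwe, K. O. Ibeh and G. C. Ezeamama, *Approximation of solutions of monotone variational inequality problems with applications in real Hilbert spaces*.

[17] H. Okochi, *A note on asymptotic strong convergence of nonlinear contraction semigroups*, Proc. Japan Acad. Ser. A 56 (1980), 83–84.

[18] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[19] L. Simon, *Asymptotics for a class of non-linear evolution equations, with applications to geometric problems*, Ann. of Math. 118 (1983), 525–571.
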